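# A short proof of the minimax rate for budget-value curves with discrete covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a recent minimax theorem for the oracle value of a treatment policy as a function of capacity. Treatment and outcome are binary, the covariate takes $d$ known values, and $n$ independent records satisfy consistency, conditional exchangeability, and fixed overlap. For all $n\ge1$ and $d\ge2$, the minimax expected squared supremum error over any closed budget interval centered at one half has order $\min\{1,d/[n\log(ed)]\}$. The lower bound holds at half capacity with positive effects, a binding constraint, and a fixed full-capacity value. Both bounds come from parametrizing Poisson counts by the square roots of their means. For the upper bound, a chi-square randomization turns each count into an exact folded Gaussian observation, and one deconvolution kernel reduces the bias. For the lower bound, one contour shift compares two explicit priors. The same estimator and the same priors cover every $n$ and $d$. The proof uses no pilot sample, polynomial approximation, chaining, or cited minimax bound.

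## 1 Introduction

When at most a fraction $b$ of a population can be treated, the best attainable mean outcome is a number $V_b(P)$. A recent manuscript, which we call the source paper [S], determines how well the curve $b\mapsto V_b(P)$ can be estimated from $n$ independent records. Its model has binary treatment and outcome, $d$ covariate cells, consistency, conditional exchangeability, and overlap parameter $\epsilon$. Its Theorem 1 states that the minimax expected squared supremum error over $[b_0,1-b_0]$ has order
$$
\min\Big\{1,\frac{d}{n\log(ed)}\Big\}
$$
for all $n\ge1$, $d\ge2$, and $b_0\in[0,1/2]$, with constants depending only on $\epsilon$. We reprove every assertion of that theorem.

The upper bound rests on a classical identity. If $N\sim\mathrm{Pois}(\theta^2/2)$, then a chi-square variable with $2N+1$ degrees of freedom has the law of $(\theta+Z)^2$, where $Z$ is standard normal. Applied to the cell counts, this gives noise of exactly the same form in empty, rare, and common cells. A single convolution then reduces the bias in all cells at once. It replaces the pilot rectangles, Jackson polynomials, factorial moments, cellwise clipping, and bad-pilot estimates of [S]. Uniformity over budgets follows from duality and the fundamental theorem of calculus.

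The lower bound also uses square roots. We give each pair of cells two latent Poisson intensities proportional to $(\alpha+t)^2$ and $(\alpha-t)^2$, and draw $t$ from one of the densities
$$
\frac{3}{2\pi}\Big(\frac{\sin t}{t}\Big)^4(1\pm\cos5t).
$$
The likelihood is entire in $t$, and its growth off the real axis does not depend on $\alpha$. A contour shift therefore shows that the two mixtures are close at every sample size. This replaces the cited $L_1$ lower bound in [S], as well as its separate arguments for small samples, large samples, and small alphabets.

Section 2 identifies the borrowed ideas, and Section 3 fixes the model. Section 4 states the results, and Section 5 discusses their scope. The appendices contain the estimator and all proofs.

## 2 Related work

The theorem is due to [S], whose proof is the only earlier one we know. We keep several of its ideas: the dual representation and its contraction property, a variation norm in the shadow price, conditional averaging over a capped Poisson sample, and a paired causal family generated from latent labels. We prove what we need about each. According to [S], the full-capacity scalar problem was treated by CausalSmith [2026]. Zeng et al. [2024] study average effects with many discrete covariates.

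Optimal estimators for nonsmooth functionals on large alphabets are usually built from polynomial approximation, with lower bounds from moment matching [Jiao et al., 2015, Wu and Yang, 2016]. Hao and Orlitsky [2019] treat Lipschitz additive functionals with sample splitting and piecewise polynomials. Jiao et al. [2018] treat the $L_1$ distance. Their Theorem 3 gives the worst-case lower bound when $n\gtrsim d/\log d$ and $\log n\lesssim\log d$, and it is the external input to [S]. Their approximation near zero already factors a difference through square roots. Our last lower-bound step compares an estimator's means under two priors, following Cai and Low [2011]. Normalizing independently drawn intensities is a device also used by Wu and Yang [2016].

The analytic ingredients are classical. The square root approximately stabilizes Poisson variance [Anscombe, 1948], and the exact identity above is the Poisson mixture representation of the noncentral chi-square law [Johnson et al., 1995, Chapter 29]. Band-limited kernels and oscillating perturbations are standard in deconvolution [Stefanski and Carroll, 1990, Fan, 1991]. Pensky [2014] applies Fourier methods to additive functionals in location models, including the absolute value. Valiant and Valiant [2011] exploit the resemblance between Poisson and Gaussian smoothing. Complex analysis is applied to Poisson mixtures by Polyanskiy and Wu [2019] and by Teh and Polyanskiy [2023], who compare the two channels for bounded priors. Our contribution is to combine these tools in square-root coordinates, where localization and case distinctions become unnecessary.

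## 3 Setup and assumptions

Throughout, $n\ge1$, $d\ge2$, and $0<\epsilon<1/2$. Write
$$
L=\log(ed),\qquad \rho=\frac{d}{nL}.
$$
Since $1\le L\le d$, we have $1/n\le\rho$. The letter $C$ denotes absolute constants, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$.

A full-data law $P$ governs a covariate $X\in[d]$ and binary variables $A,Y(0),Y(1)$. An observed record is $O=(X,A,Y)$, and $p_j=P(X=j)$.

**Assumption 1** (Sampling). The records $O^{(n)}=(O_1,\dots,O_n)$ are independent copies of $O$.

**Assumption 2** (Consistency). $Y=Y(A)$.

**Assumption 3** (Exchangeability). $(Y(0),Y(1))$ is independent of $A$ given $X$.

**Assumption 4** (Overlap). $\epsilon\le P(A=1\mid X=j)\le1-\epsilon$ whenever $p_j>0$.

**Definition 1** (Model and budget value). Let $\mathcal M_{d,\epsilon}$ be the set of laws satisfying Assumptions 2–4. Put $\mu_{aj}=E_P[Y(a)\mid X=j]$, with $\mu_{aj}=0$ if $p_j=0$. Let $\tau_j=\mu_{1j}-\mu_{0j}$ and $B(P)=\sum_jp_j\mu_{0j}$. For $b\in[0,1]$, set
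$$
V_b(P)=B(P)+\max\Big\{\sum_jp_j\pi_j\tau_j:\ \pi\in[0,1]^d,\ \sum_jp_j\pi_j\le b\Big\}.
$$

Every policy value is an average of the $\mu_{aj}$, so $V_b(P)\in[0,1]$.

**Definition 2** (Curve risk). For $b_0\in[0,1/2]$ and $I=[b_0,1-b_0]$, let
$$
\mathfrak R_{n,d,\epsilon,b_0}=\inf_{\widehat V}\ \sup_{P\in\mathcal M_{d,\epsilon}}E_P\Big[\sup_{b\in I}|\widehat V_b-V_b(P)|^2\Big].
$$
The infimum is over measurable maps from the sample to bounded functions on $I$. All risks are computed under Assumption 1.

As in [S], the whole curve is encoded by one function of a shadow price $\lambda$:
$$
F_P(\lambda)=\sum_jp_j\big(\mu_{0j}+[\tau_j-\lambda]_+\big),\qquad 0\le\lambda\le1 .
$$

**Proposition 1** (Duality). For $P\in\mathcal M_{d,\epsilon}$ and $b\in[0,1]$,
$$
V_b(P)=\min_{0\le\lambda\le1}\{b\lambda+F_P(\lambda)\}.
$$
Consequently, every continuous $F$ on $[0,1]$ satisfies
$$
\sup_{0\le b\le 1}\Big|\min_{0\le\lambda\le1}\{b\lambda+F(\lambda)\}-V_b(P)\Big|\le\|F-F_P\|_\infty .
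$$

## 4 Minimax risk for the budget-value curve

The following is Theorem 1 of [S], with the dependence of the constants on $\epsilon$ made explicit.

**Theorem 1** (Minimax rate for the curve). There are absolute constants $0<c\le C<\infty$ such that, for all $\epsilon\in(0,1/2)$, $n\ge1$, $d\ge2$, and $b_0\in[0,1/2]$,
$$
c\min\Big\{1,\frac{d}{n\log(ed)}\Big\}\le\mathfrak R_{n,d,\epsilon,b_0}\le\frac C\epsilon\min\Big\{1,\frac{d}{n\log(ed)}\Big\}.
$$
Moreover, for each measurable scalar estimator $\widehat V_{1/2}$ based on $O^{(n)}$, some $P\in\mathcal M_{d,\epsilon}$ has the following three properties.

- **(Effects.)** $\tau_j\in[1/8,3/8]$ whenever $p_j>0$.
- **(Values and capacity.)** $V_1(P)=1/2$, and some $\pi\in[0,1]^d$ satisfies $\sum_jp_j\pi_j=1/2$ and $V_{1/2}(P)=B(P)+\sum_jp_j\pi_j\tau_j$.
- **(Risk.)** $E_P[(\widehat V_{1/2}-V_{1/2}(P))^2]\ge c\min\{1,d/[n\log(ed)]\}$.

Finally, $V_1(P)=B(P)+\sum_jp_j\max\{\tau_j,0\}$ for every $P\in\mathcal M_{d,\epsilon}$.

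The estimator is Algorithm 1, and its guarantee is Theorem 3. It converts the counts to Gaussian observations and inverts the Gaussian smoothing up to frequency $\sqrt{L/8}$. For fixed overlap and $\rho\le1$, the resulting estimate of $F_P$ has squared bias $O(\rho)$. Its centered part has expected squared supremum $O\big(d^{3/4}(1/n+d/n^2)\big)$, which is also $O(\rho)$. Proposition 1 carries these bounds to the curve.

The converse uses the paired laws $P_z$, $z\in\mathbb R^{\lfloor d/2\rfloor}$, of Definition 4. By Proposition 2, all of them have the first two properties listed in Theorem 1.

**Theorem 2** (Lower bound at half capacity). There is an absolute constant $c>0$ with the following property. For all $n\ge1$ and $d\ge2$, the parameters $\alpha,\beta$ of Definition 4 can be chosen so that every measurable scalar estimator $\widehat V_{1/2}$ based on $O^{(n)}$ satisfies
$$
E_{P_z}\big[(\widehat V_{1/2}-V_{1/2}(P_z))^2\big]\ge c\min\{1,\rho\}
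$$
for some $z\in\mathbb R^{\lfloor d/2\rfloor}$.

## 5 Discussion and limitations

The logarithm has the same origin in both bounds. In square-root coordinates, Poisson sampling damps frequency $T$ by a factor exponentially small in $T^2$. Pooling $d$ cells compensates for this only while $T^2$ is of order $\log d$. The attainable resolution is therefore of order $(\log d)^{-1/2}$. The estimator recovers frequencies below this scale, and the two priors differ only above it.

### 5.1 Limitations and future work

We reprove the minimax theorem with a different estimator. We do not analyze the particular Jackson–factorial estimator of [S, Theorem 3]. Our maximal inequality loses a factor $\sqrt d$ relative to [S, Lemma 5], which does not affect the rate. The constants are not optimized, and we do not claim that the factor $1/\epsilon$ is sharp. Algorithm 1 involves exact integrals and an exact conditional expectation; we do not study their numerical approximation.

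# Appendices

## A Proofs and verification scope

### A.1 Estimator and uniform upper bound

We first write one cell's contribution to $F_P$ in square-root coordinates.

**Definition 3** (Cell path). Write $x\in\mathbb R^4$ as $(x_0,x_1)$, where $x_a=(x_{a0},x_{a1})$. Put $r_a(x)=x_{a1}^2/|x_a|^2$, with $r_a(x)=0$ if $x_a=0$. For $\lambda\in[0,1]$, define
$$
h_x(\lambda)=r_0(x)+[r_1(x)-r_0(x)-\lambda]_+,\qquad g_x(\lambda)=|x|^2h_x(\lambda).
$$

For $P\in\mathcal M_{d,\epsilon}$, let $\theta_j\in\mathbb R^4$ have coordinates
$$
\theta_{j,ay}=\sqrt{nP(X=j,A=a,Y=y)},
$$
so that $|\theta_j|^2=np_j$. Assumptions 2–4 give $r_a(\theta_j)=\mu_{aj}$ in every occupied cell. Hence
$$
nF_P=\sum_jg_{\theta_j},\qquad \sum_j|\theta_j|^2=n,\qquad |\theta_{j,a}|^2\ge\epsilon|\theta_j|^2\quad(a=0,1). \tag{1}
$$

Fix a smooth, real, radial function $\psi$ on $\mathbb R^4$, supported in the unit ball, with $\psi(0)=1$. Define the deconvolution kernel
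$$
K(v)=\frac1{(2\pi)^4}\int_{\mathbb R^4}e^{-\mathrm i\xi\cdot v}\,\psi(\xi/T)\,e^{|\xi|^2/2}\,d\xi,\qquad T=\sqrt{L/8}.
$$
It is a real, radial Schwartz function, and $\int K=\psi(0)=1$.

**Algorithm 1** (Square-root deconvolution estimator).

1. Draw $M\sim\mathrm{Pois}(n/2)$ independently of the sample. If $M>n$, set $\widetilde V\equiv0$ and go to step 4. Otherwise, let $N_{j,ay}$ count the records equal to $(j,a,y)$ among the first $M$.
2. Given the counts, draw independent $U_{j,ay}\ge0$ such that $U_{j,ay}^2$ is chi-square with $2N_{j,ay}+1$ degrees of freedom. Collect them into vectors $U_j\in\mathbb R^4$.
3. Form
$$
\widetilde F(\lambda)=\frac1n\sum_j\int K(v)\,g_{U_j+v}(\lambda)\,dv .
$$
Let $\widetilde V_b$ be the projection of $\min_{0\le\lambda\le1}\{b\lambda+\widetilde F(\lambda)\}$ onto $[0,1]$.
4. Report $\widehat V_b=E[\widetilde V_b\mid O^{(n)}]$.

The output is a nonrandomized function of the sample, and it does not use $\epsilon$.

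**Theorem 3** (Uniform upper bound). For all $n\ge1$, $d\ge2$, $\epsilon\in(0,1/2)$, and $P\in\mathcal M_{d,\epsilon}$, Algorithm 1 satisfies
$$
E_P\Big[\sup_{0\le b\le1}|\widehat V_b-V_b(P)|^2\Big]\le C\min\{1,\rho/\epsilon\}.
$$

### A.2 Process estimates

The first lemma is the classical identity behind step 2.

**Lemma 1** (Poisson to Gaussian). Let $N\sim\mathrm{Pois}(\theta^2/2)$ for some $\theta\in\mathbb R$. Given $N$, let $U\ge0$ satisfy $U^2\sim\chi^2_{2N+1}$. Then $U$ has the law of $|\theta+Z|$, where $Z\sim\mathcal N(0,1)$.

*Proof.* For $s\ge0$,
$$
Ee^{-sU^2}=E(1+2s)^{-N-1/2}=\frac{1}{\sqrt{1+2s}}\exp\Big(-\frac{s\theta^2}{1+2s}\Big)=Ee^{-s(\theta+Z)^2}.
$$
The Laplace transforms agree, so the laws agree. ∎

We regard paths as elements of the separable Banach space of absolutely continuous functions on $[0,1]$, with norm
$$
\|f\|_*=|f(1)|+\int_0^1|f'|\ \ge\ \|f\|_\infty .
$$
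The next lemma needs overlap only at the base point, so the ratios $r_a$ need no stabilization.

**Lemma 2** (Stability of a cell path). We have $\|g_x\|_*\le|x|^2$ for all $x\in\mathbb R^4$. If $|\theta_a|^2\ge\epsilon|\theta|^2$ for $a=0,1$, then for all $w\in\mathbb R^4$,
$$
\|g_{\theta+w}-g_\theta\|_*\le5\epsilon^{-1/2}|\theta||w|+|w|^2 .
$$

*Proof.* We have $h_x(1)=r_0(x)$ and, almost everywhere, $h_x'(\lambda)=-\mathbf 1\{\lambda<r_1(x)-r_0(x)\}$. Therefore $\|h_x\|_*=\max_ar_a(x)\le1$, and
$$
\|h_x-h_\theta\|_*\le2|r_0(x)-r_0(\theta)|+|r_1(x)-r_1(\theta)|.
$$
The bound on $\|h_x\|_*$ proves the first claim and the case $\theta=0$ of the second.

Now let $\theta\ne0$ and $x=\theta+w$. Let $\omega$ and $\omega'$ be the polar angles of $x_a$ and $\theta_a$, taking $\omega=0$ if $x_a=0$. Then
$$
|r_a(x)-r_a(\theta)|=|\sin^2\omega-\sin^2\omega'|\le|\sin(\omega-\omega')|\le\frac{|w|}{|\theta_a|}\le\frac{|w|}{\sqrt\epsilon\,|\theta|}.
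$$
The second inequality holds because $|\theta_a||\sin(\omega-\omega')|$ is the distance from $\theta_a$ to a line containing $x_a$. Finally,
$$
g_x-g_\theta=(|x|^2-|\theta|^2)h_x+|\theta|^2(h_x-h_\theta)
$$
has norm at most $2|\theta||w|+|w|^2+3\epsilon^{-1/2}|\theta||w|$. ∎

Two kernel integrals control the bias and the noise amplification.

**Lemma 3** (Kernel bounds). Let $\phi$ be the standard normal density on $\mathbb R^4$. Then
$$
\int|w|^m\,|(K*\phi)(w)|\,dw\le CL^{-m/2}\quad(m=1,2),\qquad \int(1+|v|^2)|K(v)|\,dv\le Cd^{1/8}.
$$

*Proof.* The Fourier transform of $K*\phi$ is $\psi(\xi/T)$. Thus $(K*\phi)(w)=T^4\kappa(Tw)$ for a fixed Schwartz function $\kappa$. Rescaling gives the first bound.

For the second bound, $(1+|v|^2)^4K(v)$ is the inverse Fourier transform of
$$
(1-\nabla^2)^4\big[\psi(\xi/T)e^{|\xi|^2/2}\big].
$$
This function vanishes for $|\xi|>T$. Since $T\ge1/3$, Leibniz's rule bounds it by $C(1+T)^8e^{T^2/2}$. Hence
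$$
(1+|v|^2)^4|K(v)|\le C(1+T)^{12}e^{T^2/2}\le Ce^{T^2}=C(ed)^{1/8}.
$$
The claim follows because $(1+|v|^2)^{-3}$ is integrable on $\mathbb R^4$. ∎

The rate leaves room for a loss of $\sqrt d$ in the fluctuations, so an elementary maximal inequality suffices.

**Lemma 4** (Maximal inequality). If $W_1,\dots,W_d$ are independent random paths with $E\|W_j\|_*^2<\infty$, then
$$
E\Big\|\sum_j(W_j-EW_j)\Big\|_\infty^2\le20\sqrt d\,\sum_jE\|W_j\|_*^2 .
$$

*Proof.* Put $G_j=W_j-EW_j$ and $S=\sum_jG_j$. Let $\sigma^2=\sum_jE\|G_j\|_*^2$, so that $\sigma^2\le4\sum_jE\|W_j\|_*^2$. By independence, $S(\lambda)$ and each $(S-G_j)(\lambda)$ have second moment at most $\sigma^2$.

Since $S(\lambda)^2=S(1)^2-2\int_\lambda^1SS'$, we have
$$
\|S\|_\infty^2\le S(1)^2+2\sum_j\int_0^1|S-G_j|\,|G_j'|+2\sum_j\|G_j\|_*^2 .
$$
The path $S-G_j$ is independent of $G_j$, so the $j$th integral has expectation at most $\sigma E\|G_j\|_*$. Cauchy–Schwarz gives $\sum_jE\|G_j\|_*\le\sqrt d\,\sigma$. Therefore $E\|S\|_\infty^2\le(3+2\sqrt d)\sigma^2\le5\sqrt d\,\sigma^2$. ∎

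These lemmas give the process bound. In the *uncapped experiment*, we extend the sample to an infinite independent sequence and compute $\widetilde F$ from its first $M$ records, whatever the value of $M$.

**Theorem 4** (Process risk). For $n\ge1$, $d\ge2$, and $P\in\mathcal M_{d,\epsilon}$, the uncapped experiment satisfies
$$
E\|\widetilde F-F_P\|_\infty^2\le C(\rho/\epsilon+\rho^2).
$$

### A.3 Paired laws and two priors

We use a square-root parametrization within the paired family of [S, Definition 18].

**Definition 4** (Paired laws). Let $k=\lfloor d/2\rfloor$. Name $2k$ of the cells $(i,\sigma)$, with $i\in[k]$ and $\sigma=\pm1$, and give any remaining cell mass zero. For $\alpha,\beta>0$ and $z\in\mathbb R^k$, put
$$
u_\pm(t)=\frac{(\alpha\pm t)^2}{\beta},\qquad \Lambda(z)=\sum_i\{u_+(z_i)+u_-(z_i)\}=\frac{2(k\alpha^2+|z|^2)}{\beta}.
$$
Under $P_z$, a latent label $(i,s)\in[k]\times\{\pm1\}$ is drawn with probability $u_s(z_i)/\Lambda(z)$. Then $X=(i,\sigma)$ for an independent fair sign $\sigma$. Given these choices, draw independently
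$$
A\sim\mathrm{Ber}(1/2),\qquad Y(0)\sim\mathrm{Ber}(1/4),\qquad Y(1)\sim\mathrm{Ber}(1/2+s\sigma/8),
$$
and set $Y=Y(A)$.

Only the law of the label depends on $z$. To express the target, write
$$
\bar z_1=\frac1k\sum_i|z_i|,\qquad \bar z_2=\frac1k\sum_iz_i^2,\qquad \Psi(z)=\frac{\alpha^2\bar z_1}{\alpha^2+\bar z_2}.
$$
Since $\bar z_1^2\le\bar z_2$ and $\alpha^2+\bar z_2\ge2\alpha\bar z_1$, we have
$$
\Psi^2\le\bar z_2,\qquad 0\le\bar z_1-\Psi=\frac{\bar z_1\bar z_2}{\alpha^2+\bar z_2}\le\frac{\bar z_2}{2\alpha}. \tag{2}
$$

**Proposition 2** (Values of the paired laws). For every $\epsilon\in(0,1/2)$, each $P_z$ belongs to $\mathcal M_{d,\epsilon}$ and has the properties (Effects) and (Values and capacity) of Theorem 1. Moreover,
$$
V_{1/2}(P_z)=\frac38+\frac{\Psi(z)}{8\alpha}.
$$

The two priors do not depend on $n$ or $d$:
$$
\nu(t)=\frac3{2\pi}\Big(\frac{\sin t}t\Big)^4,\qquad \nu_0(t)=\nu(t)(1+\cos5t),\qquad \nu_1(t)=\nu(t)(1-\cos5t).
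$$
Below, $\|\cdot\|_1$ is the $\ell_1$ distance between probability mass functions.

**Lemma 5** (Separated priors with close mixtures).

(a) The functions $\nu_0,\nu_1$ are probability densities with second moments at most $3$. The absolute constant $\Delta=\int|t|\{\nu_1(t)-\nu_0(t)\}\,dt$ satisfies $0<\Delta\le\sqrt3$.

(b) Let $\alpha>0$ and $\beta\ge8$. For $\ell=0,1$, put
$$
R_\ell=\int\mathrm{Pois}(u_+(t))\otimes\mathrm{Pois}(u_-(t))\,\nu_\ell(t)\,dt .
$$
Then $\|R_0-R_1\|_1\le2e^{-\beta/16}$.

*Proof.* (a) By Fourier inversion, $\hat\nu(\xi)=\int e^{\mathrm i\xi t}\nu(t)\,dt$ is three times the density of a sum of four independent uniform variables on $[-1,1]$. It is therefore nonnegative, equals $1$ at zero, and vanishes outside $(-4,4)$. Hence $\int\nu_\ell=1\pm\hat\nu(5)=1$. Also,
$$
\int t^2\nu_\ell(t)\,dt\le\frac3\pi\int\frac{\sin^2t}{t^2}\,dt=3,
$$
which implies $\Delta\le\sqrt3$. The formula $|t|=\pi^{-1}\int_{\mathbb R}(1-\cos\xi t)\xi^{-2}\,d\xi$ and Fubini's theorem give
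$$
\Delta=-2\int|t|\,\nu(t)\cos5t\,dt=\frac1\pi\int_{\mathbb R}\frac{\hat\nu(\xi-5)+\hat\nu(\xi+5)}{\xi^2}\,d\xi>0 .
$$

(b) For a pair $m=(m_+,m_-)$ of nonnegative integers, the likelihood
$$
f_m(t)=\prod_{s=\pm}e^{-u_s(t)}\frac{u_s(t)^{m_s}}{m_s!}
$$
is entire in $t$. At $t=x+\mathrm iy$ we have $|u_s(t)|-\operatorname{Re}u_s(t)=2y^2/\beta$. Summing the exponential series gives
$$
\sum_m|f_m(x+\mathrm iy)|=e^{4y^2/\beta}, \tag{3}
$$
whatever the values of $\alpha$ and $x$.

The two mixtures differ by
$$
R_0(m)-R_1(m)=2\operatorname{Re}\int_{\mathbb R}f_m(t)\,\nu(t)\,e^{5\mathrm it}\,dt .
$$
The integrand is entire. By (3), it is $O(|x|^{-4})$ uniformly on each horizontal strip of finite width. We may therefore move the line of integration to height $y=\beta/8\ge1$. On that line $|\sin t|\le e^y$, so
$$
|\nu(t)e^{5\mathrm it}|\le\frac{3}{2\pi}\,\frac{e^{-y}}{(1+x^2)^2}.
$$
Summing over $m$ and using (3) yields
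$$
\|R_0-R_1\|_1\le\frac3\pi\,e^{4y^2/\beta-y}\int_{\mathbb R}\frac{dx}{(1+x^2)^2}=\frac32e^{-\beta/16}. \qquad ∎
$$

Apart from textbook facts of analysis and probability, every step is proved in this paper. No result of [S] or of the other cited works is used as an input. The proofs have not been machine-checked.

## B Proofs of the main results

*Proof of Proposition 1.* For a feasible policy $\pi$ and $\lambda\in[0,1]$, the difference between $b\lambda+F_P(\lambda)$ and $B(P)+\sum_jp_j\pi_j\tau_j$ is
$$
\lambda\Big(b-\sum_jp_j\pi_j\Big)+\sum_jp_j\big\{[\tau_j-\lambda]_+-\pi_j(\tau_j-\lambda)\big\}. \tag{4}
$$
Every term is nonnegative. It remains to make them all vanish.

Take the least $\lambda\in[0,1]$ with $\sum_jp_j\mathbf 1\{\tau_j>\lambda\}\le b$. It exists because this sum is nonincreasing, right-continuous, and zero at $\lambda=1$. Set $\pi_j=1$ if $\tau_j>\lambda$ and $\pi_j=0$ if $\tau_j<\lambda$. If $\lambda=0$, leave the tied cells untreated. If $\lambda>0$, minimality gives $\sum_jp_j\mathbf 1\{\tau_j\ge\lambda\}\ge b$, so we can treat the tied cells with a common probability that makes $\sum_jp_j\pi_j=b$. In both cases (4) is zero.

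The second claim holds because the minima of two functions differ by at most their supremum distance. ∎

*Proof of Theorem 1.* Theorem 3 gives the upper bound, since $\min\{1,\rho/\epsilon\}\le\epsilon^{-1}\min\{1,\rho\}$. Theorem 2 and Proposition 2 give the assertion about scalar estimators. Since $1/2\in I$, that assertion applies to the half-budget coordinate of any curve estimator and gives the lower bound on $\mathfrak R_{n,d,\epsilon,b_0}$. Enlarge $C$ if necessary so that $c\le C$. At $b=1$ every policy is feasible, so $\pi_j=\mathbf 1\{\tau_j>0\}$ is optimal. This proves the final identity. ∎

*Proof of Theorem 2.* With $\Delta$ from Lemma 5, set
$$
\gamma=(28/\Delta)^2>1,\qquad \beta=16\gamma L,\qquad \alpha^2=\gamma\,(1+n\beta/k).
$$
Since $k\ge d/3$, these choices give
$$
\Lambda(z)\ge2\gamma n\quad\text{for all }z,\qquad \gamma\le\alpha^2\le\frac{49\gamma^2}{\min\{1,\rho\}}. \tag{5}
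$$
For $\ell=0,1$, draw $z_1,\dots,z_k$ independently from $\nu_\ell$, and then draw $n$ records from $P_z$. Let $E_\ell$ denote expectation in this experiment, and let $Q_\ell$ be the marginal law of the records.

**1. The sample laws are close.** Given $z$, let each label $(i,s)$ have an independent $\mathrm{Pois}(u_s(z_i))$ count. Under prior $\ell$, the count table has law $R_\ell^{\otimes k}$. By Lemma 5(b),
$$
\|R_0^{\otimes k}-R_1^{\otimes k}\|_1\le2ke^{-\gamma L}\le d(ed)^{-\gamma}\le1/\gamma .
$$
List the counted labels in uniformly random order. If there are at least $n$, turn the first $n$ into records by the mechanism of Definition 4. Otherwise, return a fixed sample. This randomization does not depend on $z$, so it cannot increase the distance between the two laws.

Given $z$ and a total count of at least $n$, the output consists of $n$ independent records from $P_z$. The total count is $\mathrm{Pois}(\Lambda(z))$. By (5) and Chebyshev's inequality, it falls below $n$ with probability at most $4/\Lambda(z)\le2/\gamma$. Under prior $\ell$, the output law is therefore within $4/\gamma$ of $Q_\ell$ in $\|\cdot\|_1$. Hence
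$$
\|Q_0-Q_1\|_1\le9/\gamma . \tag{6}
$$

**2. The targets are separated.** By (2), Lemma 5(a), and $\alpha\ge\sqrt\gamma$,
$$
E_1\Psi-E_0\Psi\ge\Delta-\frac{3}{2\alpha}\ge\Delta-\frac2{\sqrt\gamma}. \tag{7}
$$

**3. Conclusion.** Put $H=8\alpha(\widehat V_{1/2}-3/8)$ and $\delta^2=\sup_zE_{P_z}(H-\Psi(z))^2$. We claim that $\delta\ge\Delta/4$. Since $\Delta<4$, we may assume $\delta\le1$.

Then (2) and Lemma 5(a) give $E_\ell H^2\le2\delta^2+2E_\ell\bar z_2\le8$. By Cauchy–Schwarz and (6),
$$
|E_1H-E_0H|\le\big\{\|Q_0-Q_1\|_1\,(E_0H^2+E_1H^2)\big\}^{1/2}\le\frac{12}{\sqrt\gamma}.
$$
Also $|E_\ell H-E_\ell\Psi|\le\delta$. Combining these bounds with (7) gives
$$
\Delta\le2\delta+\frac{14}{\sqrt\gamma}=2\delta+\frac\Delta2,
$$
which proves the claim. By Proposition 2 and (5),
$$
\sup_zE_{P_z}\big[(\widehat V_{1/2}-V_{1/2}(P_z))^2\big]=\frac{\delta^2}{64\alpha^2}\ge\Big(\frac{\Delta}{224\gamma}\Big)^2\min\{1,\rho\}.
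$$
Some $z$ attains at least half of this positive lower bound. ∎

*Proof of Theorem 3.* Let $\mathcal L=\sup_b|\widetilde V_b-V_b(P)|^2$. By conditional Jensen, the risk of $\widehat V$ is at most $E\mathcal L$. Both curves take values in $[0,1]$, so $\mathcal L\le1$.

On $\{M\le n\}$, Algorithm 1 agrees with the uncapped experiment. There Proposition 1 gives $\mathcal L\le\|\widetilde F-F_P\|_\infty^2$, since projection onto $[0,1]$ cannot increase the error. Chebyshev's inequality gives $\Pr(M>n)\le2/n\le2\rho$. By Theorem 4,
$$
E\mathcal L\le\min\big\{1,\ C(\rho/\epsilon+\rho^2)+2\rho\big\}\le C\min\{1,\rho/\epsilon\}. \qquad ∎
$$

*Proof of Theorem 4.* In the uncapped experiment, the counts $N_{j,ay}$ are independent $\mathrm{Pois}(\theta_{j,ay}^2/2)$ variables. By Lemma 1, we may take $U_j$ to be the coordinatewise absolute value of $\theta_j+Z_j$, where the $Z_j$ are independent standard normal vectors in $\mathbb R^4$.

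Both $K$ and $x\mapsto g_x$ are even in each coordinate. Their convolution is too, so the absolute values can be dropped. Put $D_j(w)=g_{\theta_j+w}-g_{\theta_j}$. By (1) and $\int K=1$,
$$
\widetilde F-F_P=\frac1n\int K(v)\sum_jD_j(Z_j+v)\,dv . \tag{8}
$$
Lemma 2 and (1) give
$$
\|D_j(w)\|_*\le5\epsilon^{-1/2}|\theta_j||w|+|w|^2 . \tag{9}
$$
This bound also justifies the interchanges of integrals below.

**1. Bias.** The expectation of (8) is $n^{-1}\sum_j\int(K*\phi)(w)D_j(w)\,dw$. Using (9), Lemma 3, and $\sum_j|\theta_j|\le\sqrt{nd}$, we obtain
$$
\|E\widetilde F-F_P\|_\infty\le\frac Cn\sum_j\Big(\frac{|\theta_j|}{\sqrt{\epsilon L}}+\frac1L\Big)\le C\big(\sqrt{\rho/\epsilon}+\rho\big).
$$

**2. Fluctuation.** For fixed $v$, the paths $D_j(Z_j+v)$ are independent. By (9) and (1),
$$
\sum_jE\|D_j(Z_j+v)\|_*^2\le C(n/\epsilon+d)(1+|v|^2)^2 .
$$
Center (8), and apply Minkowski's integral inequality, Lemma 4, and Lemma 3 in turn:
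$$
\big(E\|\widetilde F-E\widetilde F\|_\infty^2\big)^{1/2}\le\frac{Cd^{1/4}}n\sqrt{n/\epsilon+d}\int(1+|v|^2)|K(v)|\,dv\le Cd^{3/8}\Big(\frac1{\epsilon n}+\frac d{n^2}\Big)^{1/2}.
$$
Since $d^{3/4}\le Cd/L^2\le Cd/L$, the square of the right side is at most $C(\rho/\epsilon+\rho^2)$. Together with the bias bound, this proves the theorem. ∎

*Proof of Proposition 2.* Treatment is a fair coin independent of $(X,Y(0),Y(1))$, and $Y=Y(A)$. Thus $P_z\in\mathcal M_{d,\epsilon}$ and $B(P_z)=1/4$. Averaging over the latent sign $s$ gives
$$
p_{(i,\sigma)}=\frac{u_+(z_i)+u_-(z_i)}{2\Lambda(z)}>0,\qquad \tau_{(i,\sigma)}=\frac14+\frac\sigma8\cdot\frac{u_+(z_i)-u_-(z_i)}{u_+(z_i)+u_-(z_i)}\in\Big[\frac18,\frac38\Big].
$$
All occupied-cell effects are positive, so $V_1(P_z)=EY(1)=1/2$.

Let $\pi$ treat exactly one cell in each pair, choosing one whose effect is at least $1/4$. The two cells of a pair have equal mass, so $\sum_jp_j\pi_j=1/2$. The gap (4) vanishes at $b=1/2$ and $\lambda=1/4$, so $\pi$ is optimal. Its value is
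$$
\frac14+\frac18+\frac{\sum_i|u_+(z_i)-u_-(z_i)|}{16\Lambda(z)}=\frac38+\frac{\alpha\bar z_1}{8(\alpha^2+\bar z_2)}=\frac38+\frac{\Psi(z)}{8\alpha}. \qquad ∎
$$

## References

[S] The source paper: manuscript on the minimax risk of the capacity-indexed oracle-value curve with discrete covariates. Its title and authors do not appear in the copy available to us.

F. J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 35, 1948.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

CausalSmith. Work on the unrestricted scalar oracle value, 2026. As cited in [S].

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19, 1991.

Y. Hao and A. Orlitsky. Unified sample-optimal property estimation in near-linear time. arXiv:1911.03105, 2019.

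J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 2018. arXiv:1705.00807.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61, 2015.

N. L. Johnson, S. Kotz, and N. Balakrishnan. *Continuous Univariate Distributions*, Volume 2. Wiley, second edition, 1995.

M. Pensky. Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. arXiv:1411.1660, 2014.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics*, 21, 1990.

A. Teh and Y. Polyanskiy. Comparing Poisson and Gaussian channels (extended). arXiv:2306.16735, 2023.

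G. Valiant and P. Valiant. The power of linear estimators. *Proceedings of FOCS*, 2011.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
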